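# Sharp Fast Rates for Quantile Trend Filtering: Amplitude, Tails and Knot Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a discrete spline $\theta^*$ with $s$ knots, the known fast rate for constrained quantile trend filtering of order $r$ is the Gaussian rate $(s/n)\log(en/s)$ multiplied by $\max\{W,1\}$, where $W=\|D^r\theta^*\|_1$ is the amplitude. We determine how much of this factor is necessary. We assume the usual minimum length and quantile growth conditions, $s\le n/\log^2 n$, and, for upper bounds, ideal tuning.

For $W\ge s\ge r+1$ we find the exact order of the worst-case Huber loss of the constrained and penalized estimators, for every $r$ and every polynomial tail bound on the errors. The part of the rate that depends on $W$ is a lower bound for all estimators. Cauchy tails are critical: over all amplitudes the rate is $(s/n)\log n$, while tail index $\alpha<1$ forces an error of order at least $s^{1/\alpha}/n$.

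The obstruction is a narrow cluster of $\lceil r/2\rceil$ knots. For separated knots and no tail assumption this gives a trichotomy. An amplitude-free rate is impossible for $r=1$. For $r=2$ it is possible, but quantile trend filtering fails for every tuning parameter. For $r\ge3$ quantile trend filtering attains the rate $s/n$, with no logarithm.

**Keywords:** Total variation, nonparametric quantile regression, lower bounds, heavy tails, discrete splines.

## 1 Introduction

### 1.1 Introduction

We observe $y_i=\theta_i^*+\epsilon_i$ for $i=1,\dots,n$, where the errors are independent and have $\tau$-quantile zero. Fix $\tau\in(0,1)$ and an integer $r\ge1$. Let $(D\theta)_j=\theta_{j+1}-\theta_j$, let $D^r$ be the $r$th iterate of $D$, and put $\rho_\tau(x)=\max\{\tau x,(\tau-1)x\}$. The constrained and penalized quantile trend filtering estimators (CQTF and PQTF) are

$$
\hat\theta_V\in\underset{n^{r-1}\|D^r\theta\|_1\le V}{\arg\min}\ \sum_{i=1}^n\rho_\tau(y_i-\theta_i),\qquad
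\hat\theta_\lambda\in\underset{\theta\in\mathbb R^n}{\arg\min}\ \Big\{\sum_{i=1}^n\rho_\tau(y_i-\theta_i)+\lambda\|D^r\theta\|_1\Big\}.
$$

Madrid Padilla and Chatterjee (2022) analysed them under the Huber-type loss

$$
\Delta^2(\delta)=\sum_{i=1}^n\min\{|\delta_i|,\delta_i^2\},\qquad \Delta_n^2(\delta)=\Delta^2(\delta)/n .
$$

Suppose that $D^r\theta^*$ has $s\ge1$ nonzero entries obeying a minimum length condition, and let $V^*=n^{r-1}\|D^r\theta^*\|_1$. Their Theorem 2, which needs no moments, gives

$$
\Delta_n^2(\hat\theta_{V^*}-\theta^*)=O_{\rm pr}\Big[\max\big\{\|D^r\theta^*\|_1,1\big\}\,\frac sn\log\frac{en}s\Big].\tag{1}
$$

They point out that the first factor has no counterpart in the Gaussian bound of Guntuboyina et al. (2020). It makes the guarantee worse as the signal gets stronger, and for $s$ jumps of unit size it already turns $s$ into $s^2$. We ask how far it can be reduced.

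### 1.2 Notation

Write $[n]=\{1,\dots,n\}$. An *interval* is a set of consecutive integers, and its length $|I|$ is its cardinality. The quantities $\|\delta\|_{1,I}$ and $\Delta_I^2(\delta)$ are computed from the coordinates of $\delta$ with index in $I$. The Euclidean norm is $\|\cdot\|$, and $x_\pm=\max\{\pm x,0\}$.

Positive constants $c_r,C_r$ depend only on $r$. Constants $c,C$ may also depend on $\tau$ and on the constants in the hypotheses, but not on $n$, $s$ or the amplitude. All may change between lines. Probabilistic statements are for sufficiently large $n$.

We write $X_n=O_{\rm pr}(a_n)$ if for each $\varepsilon>0$ there is an $M$ with ${\rm pr}(|X_n|>Ma_n)\le\varepsilon$ for all large $n$. Such bounds are uniform over the signals and error laws allowed by the hypotheses, and they hold simultaneously for all minimizers.

### 1.3 Summary of Our Results

Assume the conditions of Section 2.1, which include $s\le n/\log^2n$. Consider splines with at most $s$ knots and $\|D^r\theta^*\|_1\le W$, where $W\ge s\ge r+1$. Theorem 4 gives the exact order, in probability, of the worst-case loss $\Delta^2$ of both estimators when they are well tuned.

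| Tail index of the errors | Amplitude at most $W$ | All amplitudes |
|---|---|---|
| no tail assumption | $s\log(en/s)+W$ | $\infty$ |
| $0<\alpha<1$ | $s\log(en/s)+\min\{s^\alpha W^{1-\alpha},s^{1/\alpha}\}$ | $s\log(en/s)+s^{1/\alpha}$ |
| $\alpha=1$ (Cauchy) | $s\log(en/s)+s\log\min\{W/s,s\}$ | $s\log n$ |
| $\alpha>1$ | $s\log(en/s)$ | $s\log(en/s)$ |

In particular, without a tail assumption the product in (1) can be replaced by a sum, and by nothing smaller. Theorem 1 shows that no estimator avoids the terms involving $W$.

We also identify the signals that are affected. Theorems 2 and 3 show that the amplitude enters through clusters of $\lceil r/2\rceil$ knots, with an effect that decays exponentially in the width of the cluster. For $r\le2$ every knot is a cluster, whereas for $r\ge3$ separated knots form no narrow clusters. This yields the trichotomy in Theorem 5.

### 1.4 Some Related Literature

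The PQTF estimator was proposed by Li and Zhu (2007) for $r=1$ and by Brantley et al. (2020) in general. Besides (1), Madrid Padilla and Chatterjee (2022, Theorem 4) proved a penalized fast rate. It requires $r\le4$ and $V^*=O(1)$, and has two further logarithmic factors. Our Theorem 3 removes both requirements and both factors.

For $r=1$, Zhang and Chatterjee (2023) and Ghoshal and Chatterjee (2026) obtained pointwise bounds under heavy tails. The bounds of Zhang and Chatterjee deteriorate next to a jump, which is where our lower bounds arise. Zhang et al. (2023) treat additive models in Huber loss. We know of no earlier lower bound for the amplitude factor in (1).

For least squares, fast rates are due to Guntuboyina et al. (2020) and Ortelli and van de Geer (2021). The former also show that the logarithm is needed for $r=1$ in the low-noise limit. The robustness of nonsmooth data terms to outliers was studied by Nikolova (2002).

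We borrow several ideas:

- Interpolation of the knot signs comes from Ortelli and van de Geer (2021), following Candès and Fernandez-Granda (2014).
- Nonnegative polynomials with paired roots go back to the theory of cyclic polytopes (Gale, 1963). They are central to nonnegative sparse recovery (Donoho and Tanner, 2005). Our clusters resemble the local counts of positive sources in Morgenshtern and Candès (2016).
- Sums of residual signs over intervals appear in Dümbgen and Kovac (2009).

## 2 Main Results

### 2.1 Assumptions

Let $F_i$ be the distribution function of $\epsilon_i$.

**Assumption A.** There are $L,\underline f>0$ such that $F_i(z)\ge\tau+\underline fz$ and $F_i(-z)\le\tau-\underline fz$ for all $i$ and all $0<z\le L$.

**Assumption B($\alpha$).** There is $A\ge1$ such that ${\rm pr}(|\epsilon_i|>z)\le Az^{-\alpha}$ for all $i$ and all $z\ge1$.

When $F_i(0)=\tau$, Assumption A is the growth condition of Madrid Padilla and Chatterjee (2022). We allow $\alpha\ge0$. Assumption B(0) is vacuous.

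A *knot* of $\theta$ is an index $j$ with $(D^r\theta)_j\ne0$. Its *sign* and *size* are the sign and absolute value of that entry. Fix $c_*\in(0,1/4]$, and suppose throughout that

$$
1\le s\le n/\log^2n,\qquad m=c_*n/(s+1).
$$

Let $\Theta(s,W)$ be the set of $\theta$ with at most $s$ knots and $\|D^r\theta\|_1\le W$ that satisfy the following version of the minimum length condition of Guntuboyina et al. (2020):

- knots of opposite signs are at least $m$ apart;
- every knot is at distance at least $m$ from $0$ and from $n-r+1$.

**Definition 1.** Let $k=\lceil r/2\rceil$. A *cluster* is a set of knots $t_1<\dots<t_k$ of the same sign, no two of which are consecutive integers. Its *width* is $t_k-t_1+1$. We write $\ell(\theta)$ for the least width of a cluster, with $\ell(\theta)=\infty$ if there is none.

A *well-tuned estimator* $\hat\theta$ is either the CQTF estimator with $V=V^*$, or the PQTF estimator with

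$$
\lambda=\Lambda m^{r-1/2}.\tag{2}
$$

Here $\Lambda$ is any fixed number above a threshold $\Lambda_0\ge1$ that depends on $r,\tau,L,\underline f,c_*$. This choice of $\lambda$ does not involve the amplitude.

The rates are expressed through

$$
H=\min\{W/s,\,s^{1/\alpha}\},\qquad \mu_\alpha(x)=\int_0^x\min\{1,z^{-\alpha}\}\,dz,\tag{3}
$$

with $H=W/s$ when $\alpha=0$. For $x\ge1$, $\mu_\alpha(x)$ has order $x^{1-\alpha}$ if $\alpha<1$, order $1+\log x$ if $\alpha=1$, and order $1$ if $\alpha>1$.

For $x\ge1$, let $\mathcal P_x$ be the following error law. The sign is negative with probability $\tau$ and positive otherwise. Independently, the magnitude is uniform on $[0,1]$ or on $[x,3x]$, each with probability $1/2$. Every $\mathcal P_x$ satisfies Assumption A with $L=1$ and $\underline f=\min\{\tau,1-\tau\}/2$.

### 2.2 Lower Bounds

Our first result applies to all estimators $\tilde\theta$.

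**Theorem 1.** *Let $W\ge s\ge r+1$, and let $H$ be as in (3).*

*(a) Let $\alpha>0$, and let the errors have a common density $f$ with $f(x)\ge c_f(1+|x|)^{-1-\alpha}$ for a constant $c_f>0$. Then*

$$
\inf_{\tilde\theta}\sup_{\theta^*\in\Theta(s,W)}{\rm pr}\Big\{\Delta_n^2(\tilde\theta-\theta^*)\ge c\,\frac sn\,\mu_\alpha(H)\Big\}\ge c .
$$

*(b) Let $\alpha=0$, let the errors have law $\mathcal P_H$, and let $h$ be an integer with $1\le h\le1+c\log s$. Then*

$$
\inf_{\tilde\theta}\sup_{\theta^*}{\rm pr}\Big\{\Delta_n^2(\tilde\theta-\theta^*)\ge c\,e^{-Ch}\,\frac Wn\Big\}\ge c ,
$$

*where the supremum is over those $\theta^*\in\Theta(s,W)$ whose knots are at least $h$ apart.*

**Remark 1.** In each part, the signals used in the proof share the same $V^*$. Knowing the ideal tuning parameter therefore does not help.

The next result is deterministic. It shows that any one cluster makes quantile trend filtering vulnerable, however the tuning parameter is chosen.

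**Theorem 2.** *Suppose that $\theta^*$ has a cluster in $[2,n-r-1]$ of sign $\sigma$ and width $\ell$, whose knots have size at least $x$. There is an interval $J$, determined by the cluster and with $|J|\le\ell$, such that*

$$
\|\hat\theta-\theta^*\|_\infty\ge\min\Big\{2^{-r}x,\ \min_{i\in J}\sigma\epsilon_i\Big\}
$$

*for every $y$, every $V\ge0$ or $\lambda\ge0$, and every CQTF or PQTF solution $\hat\theta$.*

### 2.3 Results for the CQTF and PQTF Estimators

Clusters are the only obstruction.

**Theorem 3.** *Suppose that Assumption A holds. Let $\theta^*\in\Theta(s,W)$, put $\ell=\ell(\theta^*)$, and let $\hat\theta$ be well tuned. There is $c>0$ such that the following hold.*

*(a) Under Assumption B($\alpha$), for any $\alpha\ge0$,*

$$
\Delta_n^2(\hat\theta-\theta^*)=O_{\rm pr}\Big[\frac sn\Big\{\log\Big(e+\frac m\ell\Big)+e^{-c\ell}\mu_\alpha(H)\Big\}\Big].
$$

*(b) If $se^{-c\ell}\to0$, then with no tail assumption and uniformly in $W$,*

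$$
\Delta_n^2(\hat\theta-\theta^*)=O_{\rm pr}\Big\{\frac sn\log\Big(e+\frac m\ell\Big)\Big\}.
$$

**Remark 2.** For $\alpha=0$ the amplitude term in (a) is $e^{-c\ell}W/n$. When $r\ge3$, the signals in Theorem 1(b) have $\ell>h$. Thus the exponential decay in (a) and the threshold $\ell\asymp\log s$ in (b) cannot be improved by any estimator, apart from the constants.

**Remark 3.** For bounded $s$ there is a criterion for each sequence of signed knot patterns satisfying the minimum length condition. The error of a well-tuned estimator is $O_{\rm pr}(n^{-1}\log n)$, uniformly over the knot sizes and over the laws that satisfy Assumption A with the constants of $\mathcal P_x$, if and only if $\ell\to\infty$. Sufficiency is Theorem 3(b). For necessity, apply Theorem 2 under $\mathcal P_x$. It gives a coordinate error of at least $2^{-r}x$ with probability at least $[\min\{\tau,1-\tau\}/2]^\ell$, and $x$ is arbitrary.

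**Theorem 4.** *Let $W\ge s\ge r+1$ and $\alpha\ge0$, let $\hat\theta$ be well tuned, and put*

$$
a_n=\frac sn\Big\{\log\frac{en}s+\mu_\alpha(H)\Big\}.
$$

*Under Assumptions A and B($\alpha$), $\Delta_n^2(\hat\theta-\theta^*)=O_{\rm pr}(a_n)$ on $\Theta(s,W)$.*

*Conversely, let the errors have law $\mathcal P_H$ if $\alpha=0$, and Student's law with $\alpha$ degrees of freedom, centred at its $\tau$-quantile, if $\alpha>0$. Then both assumptions hold, and*

$$
\sup_{\theta^*\in\Theta(s,W)}{\rm pr}\{\Delta_n^2(\hat\theta-\theta^*)\ge ca_n\}\ge c .
$$

### 2.4 Results for Separated Knots

Let $\Theta_{\rm sep}(s)$ consist of the signals in $\bigcup_W\Theta(s,W)$ whose knots are all at least $m$ apart.

**Theorem 5.** *Let $W\ge4$.*

*(a) Let $r=1$ and let the errors have law $\mathcal P_W$. For every estimator $\tilde\theta$ there is a signal in $\Theta_{\rm sep}(s)$, with one knot of size $W$, at which $\Delta_n^2(\tilde\theta-\theta^*)\ge W/(4n)$ with probability at least $(1-\tau)/8$.*

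*(b) Let $r=2$ and let the errors have law $\mathcal P_W$. There is a signal in $\Theta_{\rm sep}(s)$, with one knot of size $W$, such that with probability at least $(1-\tau)/2$ all CQTF and PQTF solutions, for all tuning parameters, satisfy $\Delta_n^2(\hat\theta-\theta^*)\ge W/(4n)$.*

*In contrast, let $\tilde\theta$ minimize the check loss over $\Theta_{\rm sep}(s)$. Under Assumption A alone, $\Delta_n^2(\tilde\theta-\theta^*)=O_{\rm pr}(s/n)$ on $\Theta_{\rm sep}(s)$.*

*(c) Let $r\ge3$. Under Assumption A alone, a well-tuned estimator satisfies $\Delta_n^2(\hat\theta-\theta^*)=O_{\rm pr}(s/n)$ on $\Theta_{\rm sep}(s)$. If $s\le n^{1/3}$, then also $n^{-1}\|\hat\theta-\theta^*\|^2=O_{\rm pr}(s/n)$.*

**Remark 4 (exact recovery).** The amplitude is measured relative to the scale of the noise near zero, so the distinction between orders is also visible when $V^*=O(1)$. Suppose that, for a fixed $\eta>0$,

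$$
{\rm pr}(\epsilon_i<0)\le\tau-\eta,\qquad {\rm pr}(\epsilon_i>0)\le1-\tau-\eta .
$$

Then $t\epsilon$ satisfies Assumption A with $L=1$ and $\underline f=\eta$ for every $t>0$. Replacing $(\theta^*,\epsilon)$ by $(t\theta^*,t\epsilon)$ multiplies a well-tuned estimator by $t$. Letting $t\to\infty$ in part (c) shows that ${\rm pr}(\hat\theta=\theta^*)\to1$ on $\Theta_{\rm sep}(s)$ when $r\ge3$. For $r\le2$, Theorem 2 shows that one corrupted observation beside a knot can prevent exact recovery.

## 3 Proof Ideas

### 3.1 General Ideas

A discrete B-spline is a nonnegative bump whose $r$th difference has $r+1$ nonzero entries. These entries alternate in sign and sum to zero, and exactly $\lceil r/2\rceil$ of them are negative. If the negative entries sit on positive knots of $\theta$, then adding a small multiple of the bump does not increase $\|D^r\theta\|_1$. The fit can therefore follow outliers under the bump at no cost. This drives the lower bounds.

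The upper bounds rest on a quantitative converse. Fix $\theta^*\in\Theta(s,W)$ and write $d^*=D^r\theta^*$. Take the step function that equals the sign of a knot within distance $m/3$ of that knot, and equals zero elsewhere. Convolve it with a fixed smooth density rescaled to $[-m/6,m/6]$. The result is a function $q:\mathbb Z\to[-1,1]$ that equals the sign at each knot and vanishes outside $[n-r]$. Its differences of order $a\le r$ are bounded by $C_rm^{-a}$.

For $\delta\in\mathbb R^n$, put $d=D^r\delta$ and

$$
g_j=g_j(\delta)=|d_j^*+d_j|-q_j(d_j^*+d_j)\ge0 .
$$

Summation by parts gives

$$
\|d^*+d\|_1-\|d^*\|_1=\|g\|_1+\langle q,d\rangle\ge\|g\|_1-C_rm^{-r}\|\delta\|_1 .\tag{4}
$$

For an interval $I\subset[n]$, let $I^+$ be the set of integers within distance $(r+1)|I|$ of $I$, and let

$$
{\rm BV}_I(\delta)=\max_{i\in I}|\delta_i|+\sum_{i,i+1\in I}|\delta_{i+1}-\delta_i| .
$$

**Proposition 1.** *If $|I|=h\le c_rm$, then for all $\delta$,*

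$$
{\rm BV}_I(\delta)\le C_r\big\{h^{-1}\|\delta\|_{1,I^+}+h^{r-1}\|g\|_{1,I^+}+\chi_Ih^{r-1}\|d^*\|_{1,I^+}\big\},
$$

*where $\chi_I=1$ if $I^+$ contains a cluster and $\chi_I=0$ otherwise.*

Away from clusters, then, a perturbation with small $g$ cannot concentrate on a few coordinates, however large the knots are.

### 3.2 Theorems 3 and 4

With $\lambda$ as in (2), define

$$
\hat M(\delta)=\sum_{i=1}^n\{\rho_\tau(\epsilon_i-\delta_i)-\rho_\tau(\epsilon_i)\},\qquad
\Phi(\delta)=\hat M(\delta)+\lambda\big(\|d^*+D^r\delta\|_1-\|d^*\|_1\big).
$$

Both well-tuned estimators satisfy $\Phi(\hat\delta)\le0$, where $\hat\delta=\hat\theta-\theta^*$. We apply Proposition 1 on a random partition of $[n]$. Its blocks shrink toward the clusters, but stay long enough to contain a majority of well-behaved observations. This gives a bound for all $\delta$ at once.

**Proposition 2.** *Under Assumptions A and B($\alpha$), there are random variables $Q,R\ge0$ such that, with probability at least $1-1/n$, for all $\delta\in\mathbb R^n$,*

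$$
\Phi(\delta)\ge c\,\Delta^2(\delta)+\frac\lambda2\|g(\delta)\|_1-C(Q+s)^{1/2}\Delta(\delta)-CR .\tag{5}
$$

*Moreover,*

$$
E(Q)\le Cs\log(e+m/\ell),\qquad {\rm pr}(R>0)\le Cse^{-c\ell},\qquad R=O_{\rm pr}\{se^{-c\ell}\mu_\alpha(H)\}.\tag{6}
$$

Theorem 3 follows at once. Inequality (5) also gives the logarithmic lower bound in Theorem 4: we exhibit a perturbation with very negative objective value, and (5) then forces $\hat\delta$ to be large.

## 4 Discussion

In the range of Theorem 4, the worst-case rate of both estimators is determined up to constants. Several limits of the results should be noted.

The term $s\log(en/s)$ is proved necessary for well-tuned quantile trend filtering, and not for all estimators. In related Gaussian problems, other methods replace the logarithm by an iterated logarithm (Gao et al., 2020).

We do not treat $s>n/\log^2n$ or upper bounds under data-driven tuning. Our squared-error bound needs $r\ge3$, separated knots and $s\le n^{1/3}$.

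Finally, Theorem 5 concerns discrete splines. Sampling an ordinary spline with a knot off the grid produces $r$ consecutive discrete knots of one sign, and these contain a cluster. Such signals fall under Theorem 3(a).

## A Auxiliary Lemmas

For a function $f$ on $\mathbb Z$, let $\nabla f(j)=f(j)-f(j-1)$. Summation by parts reads $\langle f,D^r\delta\rangle=\langle(-\nabla)^rf,\delta\rangle$ whenever one factor has finite support. Square brackets denote divided differences. The first two lemmas are classical; see de Boor (2005) for the first.

**Lemma 6.** *For integers $x_0<\dots<x_p$, there are weights $B_i\ge0$, supported on $[x_0+p,x_p]$ and summing to one, such that*

$$
f[x_0,\dots,x_p]=\frac1{p!}\sum_iB_i\nabla^pf(i)\quad\text{for all }f .
$$

*If $p=r$, then $D^rB$ is supported on the nodes $x_a$, has sign $(-1)^a$ at $x_a$, sums to zero, and satisfies $\|D^rB\|_\infty\le2^r$.*

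For $p=r$ we call $B$ the *B-spline* with nodes $x_0,\dots,x_r$.

*Proof.* For consecutive nodes, take $B$ to be the unit mass at $x_p$. Otherwise let $X$ be the set of nodes, and choose an integer $x\in(x_0,x_p)\setminus X$. The recursion for divided differences gives

$$
(x_p-x_0)f[X]=(x-x_0)f[(X\cup\{x\})\setminus\{x_p\}]+(x_p-x)f[(X\cup\{x\})\setminus\{x_0\}].
$$

The first claim follows by induction on $x_p-x_0$.

For $p=r$, sum by parts and compare the coefficients of $f(j)$. This gives $(D^rB)_{x_a}=(-1)^rr!/\prod_{b\ne a}(x_a-x_b)$, with zero elsewhere. Taking $f=1$ shows that these entries sum to zero. The last bound follows from $\|B\|_\infty\le1$. ∎

**Lemma 7.** *Let $\pi$ be a polynomial of degree less than $r$, and let $J$ be an interval of length $h\ge r$. Then $|\nabla^a\pi(j)|\le C_rh^{-1-a}\|\pi\|_{1,J}$ for $j\in J$ and $0\le a\le r$.*

*Proof.* The interval $J$ contains $\lfloor h/r\rfloor$ disjoint progressions, each with $r$ terms and step $\lfloor h/r\rfloor$. For each progression, the $a$th derivatives of the Lagrange basis polynomials are at most $C_rh^{-a}$ in absolute value within distance $h$ of $J$. Average the Lagrange interpolation formula over the progressions. ∎

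Let $\hat M_I$ be the part of the sum $\hat M$ with $i\in I$. Define

$$
K_I=\max_{J\subset I}\ \sup_z\Big|\sum_{i\in J}\big(1\{\epsilon_i\le z\}-F_i(z)\big)\Big|,
$$

where $J$ ranges over intervals. Then $K_I\le|I|$, and $K_I$ is increasing in $I$. Changing one error changes $K_I$ by at most one. Put $c_0=\min\{\underline f/2,\underline fL/2,\tau,1-\tau\}$.

**Lemma 8.** *Under Assumption A, for every interval $I\subset[n]$, every $\delta$ and every $t>0$,*

$$
\hat M_I(\delta)\ge c_0\Delta_I^2(\delta)-\min\big\{K_I\,{\rm BV}_I(\delta),\ \|\epsilon\|_{1,I}\big\},\tag{7}
$$

$$
{\rm pr}(K_I>t)\le8\exp\{-t^2/(32|I|)\}.\tag{8}
$$

*Proof.* We have $\rho_\tau(\epsilon_i-x)-\rho_\tau(\epsilon_i)=\int_0^x(1\{\epsilon_i\le z\}-\tau)\,dz$. As in Madrid Padilla and Chatterjee (2022), Assumption A shows that the mean of this quantity is at least

$$
\underline f\int_0^{|x|}\min\{z,L\}\,dz\ge c_0\min\{|x|,x^2\}.
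$$

With $e_i(z)=1\{\epsilon_i\le z\}-F_i(z)$, the centred part of $\hat M_I(\delta)$ equals

$$
\int_0^\infty\sum_{i\in I:\,\delta_i>z}e_i(z)\,dz-\int_{-\infty}^0\sum_{i\in I:\,\delta_i<z}e_i(z)\,dz .
$$

Each level set is a union of maximal intervals, and each such interval contributes at most $K_I$ in absolute value. Counting left endpoints shows that the number of these intervals, integrated over $z$, is $|\delta_{\min I}|+\sum_{i,i+1\in I}|\delta_{i+1}-\delta_i|$. This proves the first bound in (7). The second follows from subadditivity, which gives $\rho_\tau(\epsilon_i-x)-\rho_\tau(\epsilon_i)\ge\rho_\tau(-x)-|\epsilon_i|$.

For (8), $K_I$ is at most twice the corresponding maximum over initial segments of $I$. Let $\xi_i$ be independent random signs. For $x>0$,

$$
E\,e^{xK_I}\le E\exp\Big(4x\max_b\sup_z\Big|\sum_{i\in I,\,i\le b}\xi_i1\{\epsilon_i\le z\}\Big|\Big)\le4E\exp\Big(4x\Big|\sum_{i\in I}\xi_i\Big|\Big)\le8e^{8x^2|I|}.
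$$

The first step is symmetrization. The second uses Lévy's inequality, which states that ${\rm pr}(\max_b\|S_b\|>t)\le2\,{\rm pr}(\|S_{\rm last}\|>t)$ for partial sums of independent symmetric vectors (Ledoux and Talagrand, 1991, Proposition 2.3). Conditionally on the errors, we apply it once in $b$, and once in $z$ after sorting the errors. Markov's inequality with $x=t/(16|I|)$ gives (8). ∎

Splitting the coordinates according to whether $|\delta_i|\le1$ also gives

$$
\|\delta\|_{1,J}\le\Delta_J^2(\delta)+|J|^{1/2}\Delta_J(\delta).\tag{9}
$$

## B Proofs of Theorems 1 and 2

### B.1 Proof of Theorem 1

**Step 1: a prior.** In part (a) set $h=1$. Let

$$
N=\lfloor s/(r+1)\rfloor,\qquad \nu=\lfloor n/(2N)\rfloor,\qquad t_b=\lceil n/4\rceil+(b-1)\nu\quad(b\in[N]).
$$

Then $(r+1)h\le\nu$ for large $n$. Choose $\theta^0$ so that $D^r\theta^0$ equals $H$ at the points $t_b+ah$, for $0\le a\le r$ and $b\in[N]$, and vanishes elsewhere.

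Let $B^b$ be the B-spline with nodes $t_b,t_b+h,\dots,t_b+rh$, and let $J_b=[t_b+r,t_b+rh]$. These intervals are disjoint. Put $H'=2^{-r}H$ and

$$
\theta^*=\theta^0+\sum_{b=1}^N\omega_bB^b,
$$

where the $\omega_b$ are independent and uniform on $[0,H']$. By Lemma 6, $D^r\theta^*\ge0$ and $\|D^r\theta^*\|_1=N(r+1)H\le W$. Hence $\theta^*\in\Theta(s,W)$, and it suffices to bound the probability of a large error under this prior.

Given $y$, the $\omega_b$ remain independent. For an estimator $\tilde\theta$, set

$$
\tilde\omega_b=\sum_{i\in J_b}(\tilde\theta_i-\theta_i^0),\qquad X_b=|\tilde\omega_b-\omega_b|\le\|\tilde\theta-\theta^*\|_{1,J_b}.
$$

**Step 2: part (a).** Each $J_b$ is now a single point, at which we observe $Y_b=\omega_b+\epsilon_{t_b+r}$. Call $b$ *central* if $Y_b\in[0,H']$. Since $H'\ge2^{-r}$, this has probability at least $c$. Thus, with probability at least $c$, at least $cN$ indices are central. Condition on such a $y$.

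For central $b$, the posterior density of $\omega_b$ is at least $f(Y_b-\cdot)$ on $[0,H']$. Let $z_0=2^{-r-3}$ and $z\in[z_0,z_0H]$. The points of $[0,H']$ that are within $4z$ of $Y_b$ and at least $z$ from $\tilde\omega_b$ form a set of measure at least $2z$. On this set the posterior density is at least $cz^{-1-\alpha}$. Consequently, for some $c_1\in(0,1)$,

$$
{\rm pr}(X_b\ge z_0x\mid y)\ge c_1x^{-\alpha}\qquad(1\le x\le H).
$$

It follows that $\Delta^2(\tilde\theta-\theta^*)$ stochastically dominates $z_0^2\Sigma$, where $\Sigma$ is a sum of $\lceil cN\rceil$ independent variables with values in $\{0\}\cup[1,H]$ and mean $c_1\mu_\alpha(H)$.

Now $E\Sigma\ge cs\mu_\alpha(H)\ge csH^{1-\alpha}\ge cH$, because $H^\alpha\le s$. Hence $E\Sigma^2\le(E\Sigma)^2+H\,E\Sigma\le C(E\Sigma)^2$. The Paley–Zygmund inequality proves (a).

**Step 3: part (b).** Call $b$ *masked* if $y_i-\theta_i^0\in(2H,3H)$ for all $i\in J_b$. The error density equals $(1-\tau)/(4H)$ on $(H,3H)$, and $0\le\omega_bB_i^b\le H$. Therefore the indices are masked independently, each with probability

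$$
p=\{(1-\tau)/4\}^{|J_b|}\ge e^{-Ch},
$$

and the posterior of $\omega_b$ for a masked index is uniform. For a masked index, $X_b\ge H'/4$ with conditional probability at least $1/2$.

The number of indices with $X_b\ge H'/4$ thus dominates a binomial variable with parameters $N$ and $p/2$. The restriction on $h$ ensures that $Np\ge c$. By the Paley–Zygmund inequality, this number is at least $Np/4$ with probability at least $c$.

For each such index, some coordinate in $J_b$ has error at least $H'/(4rh)$. Since $H\ge1$, it contributes at least $cH/h^2$ to $\Delta^2$. The total is at least $cNpH/h^2\ge ce^{-Ch}W$. ∎

### B.2 Proof of Theorem 2

Let the cluster be $t_1<\dots<t_k$. Take the first $r+1$ terms of

$$
t_1-1,\ t_1,\ t_1+1,\ t_2,\ t_2+1,\ \dots,\ t_k,\ t_k+1
$$

as nodes $x_0<\dots<x_r$. Let $B$ be their B-spline, and let $J=[x_0+r,x_r]$. Then $|J|\le\ell$, and the negative entries of $D^rB$ are exactly at $t_1,\dots,t_k$.

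Suppose that the asserted inequality fails. Then $\sigma(D^r\hat\theta)_{t_a}>0$ for every $a$, and $\sigma(y_i-\hat\theta_i)>0$ for every $i\in J$. For small $\eta>0$, the first property gives

$$
\|D^r(\hat\theta+\eta\sigma B)\|_1\le\|D^r\hat\theta\|_1+\eta\sum_j(D^rB)_j=\|D^r\hat\theta\|_1 .
$$

The second shows that $\hat\theta+\eta\sigma B$ has strictly smaller check loss than $\hat\theta$. This contradicts optimality in both problems. ∎

## C Proof of Proposition 1

Since $\max_I|\delta_i|\le h^{-1}\|\delta\|_{1,I}+\sum_{i,i+1\in I}|(D\delta)_i|$, it suffices to bound the last sum. Choose $c_r$ so that $q$ varies by at most $1/4$ on $I^+$.

### C.1 The case $|q|\le1/2$ on $I^+$

Here $I^+$ contains no knot, and $|d_j|\le2g_j$ on $I^+\cap[n-r]$. The claim is immediate if $h\le r$.

Otherwise, let $\pi$ be the polynomial of degree less than $r$ that agrees with $\delta$ at the first $r$ points of $I$. Repeated summation gives

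$$
\sum_{i,i+1\in I}|\{D(\delta-\pi)\}_i|\le h^{r-1}\|d\|_{1,I},\qquad \|\delta-\pi\|_{1,I}\le h^r\|d\|_{1,I}.
$$

By Lemma 7, the variation of $\pi$ on $I$ is at most $C_rh^{-1}\|\pi\|_{1,I}$. The triangle inequality finishes this case.

### C.2 The remaining case

Now $q$ is nonzero and of constant sign on $I^+$, so $I^+\subset[n-r]$. By symmetry, assume that $q>0$ there. All knots in $I^+$ are then positive.

Let $T$ be the set of these knots if $\chi_I=0$, and let $T=\emptyset$ if $\chi_I=1$. The definition of $g$ gives

$$
(d_j)_-\le g_j+\chi_I|d_j^*|\qquad(j\in I^+\setminus T).\tag{10}
$$

We construct a nonnegative test vector that vanishes on $T$.

**Step 1: a nonnegative polynomial.** Let $U$ be the set of integers within distance $h$ of $I$. Cover $T\cap U$ by disjoint pairs $\{t,t+1\}$, each time taking for $t$ the least uncovered element. The chosen points $t$ are knots, no two of them consecutive. Since $T$ contains no cluster, there are at most $k-1$ pairs. They contain at most $2(k-1)\le r-1$ integers.

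Add integers immediately to the left of $U$ to obtain a set $Z$ of exactly $r-1$ integers, and put

$$
P(j)=\prod_{t\in Z}(j-t).
$$

Each product $(j-t)(j-t-1)$ is nonnegative on the integers. Hence $P\ge0$ on $U$, and $P=0$ on $T\cap U$. Also $|P|\le C_rh^{r-1}$ on $I^+$.

**Step 2: a function dominated by $P$.** Let $\sigma_i={\rm sign}(D\delta)_i$ if $i,i+1\in I$, and let $\sigma_i=0$ otherwise. Let $f_0$ be the solution of $(-\nabla)^{r-1}f_0=\sigma$ that vanishes to the left of $I$. Subtract the polynomial of degree at most $r-2$ that interpolates $f_0$ on $Z$, and call the result $f$. For $r=1$ this means $P=1$ and $f=\sigma$.

Since $f$ vanishes on $Z$, Newton's formula gives $f(j)=P(j)f[Z\cup\{j\}]$ for $j\notin Z$. Since $|\nabla^{r-1}f|\le1$, Lemma 6 with $p=r-1$ yields

$$
|f|\le|P|\quad\text{on }\mathbb Z .
$$

By summation, $|\nabla^af_0|\le C_rh^{r-1-a}$ on $I^+$ for $0\le a\le r-1$. In particular, the polynomial $f-f_0$ is bounded by $C_rh^{r-1}$ on $I^+$. Applying Lemma 7 to $f-f_0$ and to $P$ gives

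$$
|\nabla^a(P-f)|\le C_rh^{r-1-a}\quad\text{on }I^+,\qquad0\le a\le r-1.\tag{11}
$$

**Step 3: summation by parts.** Take a cutoff $\phi:\mathbb Z\to[0,1]$ that equals one on $I$, vanishes outside $U$, and satisfies $|\nabla^a\phi|\le C_rh^{-a}$ for $a\le r$. Put $w=\phi\,(P-f)$. Then $0\le w\le C_rh^{r-1}$ and $w=0$ on $T$, so

$$
\langle w,d\rangle\ge-C_rh^{r-1}\sum_{j\in U\setminus T}(d_j)_- .\tag{12}
$$

The Leibniz rule reads

$$
\nabla^rw(j)=\sum_{a=0}^r\binom ra\nabla^a\phi(j)\,\nabla^{r-a}(P-f)(j-a).
$$

We have $(-\nabla)^r(P-f)=\nabla\sigma$, which is supported on $I$, where $\phi=1$. By (11), the terms with $a\ge1$ are bounded by $C_r/h$, and they are supported on $I^+$. Therefore

$$
\langle w,d\rangle=\langle(-\nabla)^rw,\delta\rangle\le-\langle\sigma,D\delta\rangle+C_rh^{-1}\|\delta\|_{1,I^+}.
$$

Since $\langle\sigma,D\delta\rangle=\sum_{i,i+1\in I}|(D\delta)_i|$, combining this with (10) and (12) completes the proof. ∎

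## D Proof of Proposition 2

### D.1 Proof outline

Steps 1 and 2 construct the partition. Step 3 sums the bounds on its blocks and proves (5). Steps 4 and 5 bound $Q$ and $R$.

### D.2 Proof

Fix $\kappa=\min\{c_r/5,1/(10r+20)\}$, with $c_r$ from Proposition 1. Let $\gamma\in(0,1)$ be a constant, chosen in Step 3, that depends only on $r$ and $c_0$.

**Step 1: a local scale.** Call an interval $J\subset[n]$

- *noisy* if $|J|=1$ or $K_J>\gamma|J|$;
- *expensive* if $K_J|J|^{r-1}>\gamma\lambda$.

For $x\in[n]$, consider the intervals that contain $x$ and also contain a cluster or an expensive interval. Let $u(x)$ be the minimum of $m$ and of their lengths. Let

$$
v(x)=\max_{J\text{ noisy}}\{2|J|/\kappa-{\rm dist}(x,J)\},\qquad \zeta(x)=\max\{u(x),v(x)\}.
$$

All three functions are 1-Lipschitz, and $v\ge2/\kappa$.

By (8) and a union bound over intervals, there is a constant $C_1$ such that the event $\Omega=\{\max_xv(x)\le C_1\log n\}$ has probability at least $1-1/n$. Since $m\ge(c_*/2)\log^2n$, we can choose $\Lambda_0$ so that $\gamma\lambda\ge(C_1\log n)^r$. As $K_J\le|J|$, every expensive interval is then longer than $C_1\log n$. We work on $\Omega$, where $\zeta\le m$ for large $n$.

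**Step 2: the partition.** Partition $[n]$ from left to right, giving the block that starts at $a$ the length $\lceil\kappa\zeta(a)\rceil$. Merge an incomplete final block with its predecessor. A block $I$ with left endpoint $a$ then satisfies

$$
\kappa\zeta(a)\le|I|\le5\kappa\zeta(a),\qquad |I^+|=(2r+3)|I|<\zeta(a).\tag{13}
$$

If $x\in I^+\cap[n]$, then $|x-a|\le(r+2)|I|\le\zeta(a)/2$. Hence $2\kappa\zeta(x)/3\le|I|\le10\kappa\zeta(x)$. Since the blocks are disjoint, each $x\in[n]$ lies in at most $C_r$ of the sets $I^+$.

No block is noisy, since a noisy block would satisfy $|I|\ge\kappa v(a)\ge2|I|$. Call a block *exceptional* if $v(a)>u(a)$. If $I$ is not exceptional, then $|I^+|<u(a)$, so $I^+$ contains neither a cluster nor an expensive interval. If $I$ is exceptional, then $|I|<C_1\log n$, so $I$ is not expensive. Every block therefore satisfies

$$
K_I\le\gamma|I|,\qquad K_I|I|^{r-1}\le\gamma\lambda.\tag{14}
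$$

For an interval $J$, let $J^*$ be the set of points of $[n]$ within distance $2|J|/\kappa$ of $J$, and put $w_J=\|d^*\|_{1,J^*}$. Charge each exceptional block $I$ to a noisy interval $J$ that attains the maximum in $v(a)$.

All points of $[n]$ within $v(a)$ of $a$ lie in $J^*$. By (13), $I^+\cap[n]\subset J^*$ and $|I|\le10|J|$. Moreover $u(a)<v(a)\le C_1\log n\le m$, so an interval that defines $u(a)$ is too short to contain an expensive interval. It must contain a cluster, and this cluster lies in $J^*$.

Let $\mathcal J$ be the deterministic family of intervals $J\subset[n]$ such that $J^*$ contains a cluster, and define

$$
R=\sum_{J\in\mathcal J}1\{J\text{ is noisy}\}\,|J|^r\sum_{i\in J^*}\min\{|\epsilon_i|,w_J\}.
$$

Group the exceptional blocks by the interval to which they are charged. Bounded overlap of the sets $I^+$ gives

$$
\sum_{I\text{ exceptional}}\min\big\{\|\epsilon\|_{1,I},\ |I|^r\|d^*\|_{1,I^+}\big\}\le C_rR.\tag{15}
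$$

Finally, let $Q=\sum_IK_I^2/|I|$ on $\Omega$, and let $Q=0$ otherwise.

**Step 3: proof of (5).** By (9), (14), bounded overlap and the Cauchy–Schwarz inequality,

$$
\sum_I\frac{K_I}{|I|}\|\delta\|_{1,I^+}\le C_r\{\gamma\Delta^2(\delta)+Q^{1/2}\Delta(\delta)\},\qquad
\sum_IK_I|I|^{r-1}\|g\|_{1,I^+}\le C_r\gamma\lambda\|g\|_1 .
$$

Insert Proposition 1 into (7) and sum over the blocks. Only exceptional blocks can have $\chi_I=1$, so (15) gives

$$
\hat M(\delta)\ge(c_0-C_r\gamma)\Delta^2(\delta)-C_r\gamma\lambda\|g\|_1-C_rQ^{1/2}\Delta(\delta)-C_rR .
$$

Choose $\gamma$ so that $C_r\gamma\le\min\{c_0/4,1/2\}$. By (2) and (9),

$$
\lambda m^{-r}\|\delta\|_1\le\Lambda m^{-1/2}\Delta^2(\delta)+\Lambda(n/m)^{1/2}\Delta(\delta).
$$

Since $m\to\infty$ and $n/m\le Cs$, adding $\lambda$ times (4) proves (5).

**Step 4: bounding $Q$.** For each power of two $h\in[1,m]$ and each $1\le i\le\lceil n/h\rceil$, consider the deterministic window $\Gamma_{h,i}=((i-3)h,(i+2)h]\cap[n]$. Assign a block with left endpoint $a$ to the window for which $h\le\zeta(a)<2h$ and $(i-1)h<a\le ih$. By (13), the block lies in that window and has length at least $\kappa h$. At most $C_r$ blocks are assigned to one window.

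Since $u(a)<2h$, at least one of the following holds for the assigned window $\Gamma$:

1. $h>m/2$;
2. $\Gamma$ contains a cluster;
3. $\Gamma$ contains an expensive interval, and hence $K_\Gamma>\gamma\lambda(5h)^{1-r}$.

Thus $Q$ is at most $C_r$ times the sum of $K_\Gamma^2/h$ over windows of these three kinds. By (8), $E(K_\Gamma^2/h)\le C$.

There are at most $Cs$ windows of the first kind. Windows of the second kind require $5h\ge\ell$, and there are at most $5s$ of them for each $h$. These two kinds contribute at most $Cs\log(e+m/\ell)$ in expectation.

For the third kind, $K_\Gamma^2/h>c(m/h)^{2r-1}\ge cm/h$. By (8), the expected contribution is at most

$$
C\sum_h\frac nh\,e^{-cm/h}\le C\frac nm\le Cs,
$$

where the sum is over powers of two. This proves the first claim in (6).

**Step 5: bounding $R$.** Let $\mathcal J_h$ consist of the members of $\mathcal J$ of length $h$. It is empty unless $h\ge c\ell$. Each point lies in $J^*$ for at most $Ch$ intervals $J$ of length $h$. Hence

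$$
|\mathcal J_h|\le Csh,\qquad\sum_{J\in\mathcal J_h}w_J\le ChW.\tag{16}
$$

Replacing $\epsilon_i$ by an independent copy changes $K_J$ by at most one. Together with (8), this gives, for every $i$ and every $J$ of length $h$,

$$
{\rm pr}(J\text{ is noisy}\mid\epsilon_i)\le Ce^{-ch}.\tag{17}
$$

A union bound now gives ${\rm pr}(R>0)\le C\sum_{h\ge c\ell}she^{-ch}\le Cse^{-c\ell}$.

For $1\le t\le\infty$, let $R_t$ be $R$ with each $|\epsilon_i|$ replaced by $\min\{|\epsilon_i|,t\}$. Assumption B($\alpha$) gives $E\min\{|\epsilon_i|,x\}\le A\mu_\alpha(x)$. The function $x\mapsto\mu_\alpha(\min\{x,t\})$ is concave and increasing, and vanishes at zero. By (16), (17) and Jensen's inequality,

$$
E(R_t)\le C\sum_{h\ge c\ell}h^{r+1}e^{-ch}\sum_{J\in\mathcal J_h}\mu_\alpha(\min\{w_J,t\})\le Cse^{-c\ell}\mu_\alpha(\min\{W/s,t\}).
$$

If $\alpha=0$, take $t=\infty$ and apply Markov's inequality. If $\alpha>0$, then (16) and (17) also give

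$$
{\rm pr}(R\ne R_t)\le C\sum_hsh^2e^{-ch}t^{-\alpha}\le Cst^{-\alpha}.
$$

Take $t=Ms^{1/\alpha}$ with $M$ large, use $\mu_\alpha(Mx)\le M\mu_\alpha(x)$, and apply Markov's inequality to $R_t$. This proves the last claim in (6). ∎

## E Proofs of Theorems 3, 4 and 5

### E.1 Proof of Theorem 3

Since $\Phi(\hat\delta)\le0$, inequality (5) implies that, with probability at least $1-1/n$,

$$
\Delta^2(\hat\delta)+\lambda\|g(\hat\delta)\|_1\le C(Q+s+R).\tag{18}
$$

Both parts follow from (6). For part (b), use the bound on ${\rm pr}(R>0)$. ∎

### E.2 Proof of Theorem 4

The upper bound is Theorem 3(a). By Theorem 1(a), and Theorem 1(b) with $h=1$, the term $s\mu_\alpha(H)/n$ is a lower bound. This applies to the CQTF estimator by Remark 1. It remains to find a signal at which $\Delta^2(\hat\delta)\ge cs\log(en/s)$ with probability at least $c$.

**Step 1: directions of zero cost.** Let $\theta^*$ be the vector $\theta^0$ of Appendix B.1, built with spacing one and knots of size one. Then $\theta^*\in\Theta(s,s)\subset\Theta(s,W)$.

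For $b\in[N]$ and each power of two $h\in[1,\nu-r]$, let $B$ be the B-spline with nodes $t_b,\dots,t_b+r-1,\ t_b+r-1+h$. Put $\beta_{b,h}=(-1)^rB/\|B\|$. There are $N'\asymp s\log(en/s)$ such vectors, and vectors with different $b$ have disjoint supports.

The B-spline $B$ is a polynomial of degree less than $r$ on its supporting interval, which has length $h$. By Lemma 7, or trivially if $h<r$, we have $\|B\|_\infty\le C/h$. Also $\|B\|\ge h^{-1/2}$. Hence

$$
\|\beta_{b,h}\|_\infty\le Ch^{-1/2},\qquad|\langle\beta_{b,h},\beta_{b,h'}\rangle|\le C(h/h')^{1/2}\quad(h\le h').
$$

Let $\psi_i=\tau-1\{\epsilon_i\le0\}$, and for a small constant $\eta>0$ put

$$
\delta^0=\eta\sum_{b,h}1\{\langle\psi,\beta_{b,h}\rangle>0\}\,\beta_{b,h}.
$$

Summing geometric series gives $\|\delta^0\|^2\le C\eta^2N'$ and $\|D^r\delta^0\|_\infty\le C\eta$. By Lemma 6, $D^r\delta^0$ sums to zero and is nonnegative off the knots of $\theta^*$. For small $\eta$ it follows that $\|d^*+D^r\delta^0\|_1=\|d^*\|_1$. Both estimators therefore satisfy $\Phi(\hat\delta)\le\hat M(\delta^0)$.

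**Step 2: the objective value.** Write $\hat M(\delta^0)=-\eta X+Y$, where

$$
X=\sum_{b,h}\langle\psi,\beta_{b,h}\rangle_+,\qquad Y=\sum_i\int_0^{\delta_i^0}\big(1\{\epsilon_i\le z\}-1\{\epsilon_i\le0\}\big)\,dz\ge0 .
$$

Each $\langle\psi,\beta_{b,h}\rangle$ has mean zero, variance $\tau(1-\tau)$ and bounded fourth moment. So $EX\ge cN'$ and $EX^2\le N'^2$. The Paley–Zygmund inequality gives ${\rm pr}(X\ge c_2N')\ge c_2$ for a constant $c_2>0$ that does not depend on $\eta$.

The vector $\delta^0$ is a function of $\psi$, and given $\psi$ the errors have bounded densities. Hence $EY\le C\eta^2N'$. By Markov's inequality, for $\eta$ small enough,

$$
{\rm pr}\{\Phi(\hat\delta)\le-\eta c_2N'/2\}\ge c_2/2 .
$$

**Step 3: conclusion.** Apply Proposition 2 with $\alpha=0$ and $W=s$. It gives $EQ\le CN'$ and $R=O_{\rm pr}(s)$, and we have $s=o(N')$. For a large constant $M$, the following three bounds therefore hold together with (5) with probability at least $c_2/4$:

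$$
\Phi(\hat\delta)\le-\eta c_2N'/2,\qquad Q+s\le MN',\qquad CR\le\eta c_2N'/4 .
$$

On this event (5) yields $C(MN')^{1/2}\Delta(\hat\delta)\ge\eta c_2N'/4$. Hence $\Delta^2(\hat\delta)\ge cN'$. ∎

### E.3 Proof of Theorem 5

**Part (a).** Let $t=\lfloor n/2\rfloor$, and compare the signals $W1\{i>t\}$ and $W1\{i\ge t\}$. They differ only at coordinate $t$, and there by $W$. Under both, $y_t$ has density $(1-\tau)/(4W)$ on $(2W,3W)$. The two laws of $y$ therefore have common mass at least $(1-\tau)/4$. Under one of them, $|\tilde\theta_t-\theta_t^*|\ge W/2$ with probability at least $(1-\tau)/8$.

**Part (b).** Take one positive knot of size $W$ at $\lfloor n/2\rfloor$. It is a cluster of width one, and ${\rm pr}(\epsilon_i\ge W)=(1-\tau)/2$. Theorem 2 gives the first claim.

For the second claim, $\Theta_{\rm sep}(s)$ is a finite union of subspaces, so $\tilde\theta$ exists. The knots of $\tilde\theta$ and $\theta^*$ cut $\delta=\tilde\theta-\theta^*$ into linear pieces, with adjacent pieces sharing an endpoint. Call a piece *long* if it has at least $m/2$ points. The first and last pieces are long. Among any three consecutive knots, two belong to the same vector, so at least one of any two adjacent pieces is long. In particular, both endpoints of a short piece belong to long pieces.

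Partition $[n]$ into $O(s)$ deterministic blocks with lengths between $m$ and $3m$. Lemma 7 on the long pieces, and linearity on the short ones, give $\max_I|\delta_i|\le C|I|^{-1}\|\delta\|_{1,I^+}$ for each block $I$. A block meets a bounded number of pieces, so ${\rm BV}_I(\delta)$ obeys the same bound. By (7) and (9),

$$
0\ge\hat M(\delta)\ge\Big(c_0-C\max_I\frac{K_I}{|I|}\Big)\Delta^2(\delta)-C\Big(\sum_I\frac{K_I^2}{|I|}\Big)^{1/2}\Delta(\delta).
$$

By (8), the maximum tends to zero in probability and the sum has mean at most $Cs$. Hence $\Delta^2(\delta)=O_{\rm pr}(s)$.

**Part (c).** Since $k\ge2$, we have $\ell>m\ge c\log^2n$. Theorem 3(b) gives $\Delta^2(\hat\delta)=O_{\rm pr}(s)$, and (18) also gives $\lambda\|g(\hat\delta)\|_1=O_{\rm pr}(s)$.

Apply Proposition 1 to intervals of length $\lfloor cm\rfloor$, with $c$ so small that $|I^+|\le m$. Then $\chi_I=0$, and by (9),

$$
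\|\hat\delta\|_\infty\le C\big\{m^{-1}\Delta^2(\hat\delta)+m^{-1/2}\Delta(\hat\delta)+m^{r-1}\|g(\hat\delta)\|_1\big\}=O_{\rm pr}(sm^{-1/2}).
$$

This is $O_{\rm pr}(1)$ when $s\le n^{1/3}$. The inequality $\|\hat\delta\|^2\le\max\{1,\|\hat\delta\|_\infty\}\Delta^2(\hat\delta)$ completes the proof. ∎
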